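# Beyond a Single Expert: Tight Bounds for Estimating the Norm with Soft Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Malik, Schneider, Li and Singh proved that a Soft Mixture of Experts (MoE) with one Lipschitz expert and a Lipschitz head cannot approximate the Euclidean norm of its input. They observed that the error on random inputs falls when a fixed parameter budget is divided among more experts, and left a theorem for multiple experts open. We determine how far the error can fall.

Consider $n$ experts of width $w$, of which $k\ge2$ are evaluated, followed by an arbitrary Lipschitz head. Suppose there are at least $2k$ tokens of dimension at least $2n$. At any fixed confidence level, the relative error of the best model on the worst input distribution is
$$\Theta\left(\frac{1}{\sqrt{n+k\min\{n,w\}}}\right).$$
The lower bound holds for every router and every rule that selects experts from the logits and earlier expert outputs. The upper bound uses ReLU experts and the top-$k$ rule of Chung et al. With all experts active and total width $W=nw$, the error is $\Theta(1/n+1/\sqrt W)$, so splitting the budget helps until there are about $\sqrt W$ experts. We also show that a subset of $n/4$ experts chosen with knowledge of the label can have exponentially small error, even when every expert is constant.

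## 1 Introduction

MoE layers replace one large feedforward network with many small ones. The Sparse MoE [3] sends each token to a few experts. The Soft MoE [2] gives each expert one weighted average of all tokens, and returns weighted averages of the expert outputs. The number of experts therefore limits how much of the input the layer sees, whatever their size.

Chung et al. [1] studied this effect by varying the number of experts at a fixed parameter count. They proved that one Lipschitz expert cannot represent the norm, and found empirically that more experts do steadily better. They also proposed evaluating only the $k$ experts with the largest combine weights. In their image experiments, this rule generally works better when there are many small experts.

These findings leave open whether the gains continue as the experts shrink, and whether a better selection rule exists. We settle both questions for the norm, up to constant factors, in the worst case over input distributions. We allow an arbitrary Lipschitz head, as in the theorem of [1]. For $k\ge 2$ and at least $2k$ tokens of dimension at least $2n$, our contributions are the following.

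- We prove that no Soft MoE with $n$ experts of width $w$, of which $k$ are evaluated, can guarantee relative error below a constant times $(n+k\min\{n,w\})^{-1/2}$. The experts may be arbitrarily deep, and may be selected adaptively.
- For every input distribution, we construct a Soft MoE that attains this rate under the top-$k$ rule. The construction runs a trace estimator inside the layer. Narrow experts require a new estimator that reads only a short sketch of each matrix-vector product.
- We show that the best subset in hindsight, which is the notion of specialization in [1], has optimal error $1/\binom nk$ up to a factor $O(n)$. It can be exponentially more accurate than any model that uses all $n$ experts.

## 2 Problem Formulation

### 2.1 Preliminaries

The input $X\in\mathbb R^{m\times d}$ has $m$ tokens as its rows. The router is a matrix $\Phi\in\mathbb R^{d\times n}$. Let $E=\exp(X\Phi)$, taken entrywise. Normalizing the columns of $E$ to sum to one gives the dispatch matrix $D$. Normalizing its rows gives the combine matrix $C$. We write $E_j,D_j,C_j$ for the $j$th columns, and $e_j$ for standard basis vectors.

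**Definition 1.** A *model* consists of a router $\Phi$, experts $f_1,\dots,f_n:\mathbb R^d\to\mathbb R^d$, and a head $g:\mathbb R^{m\times d}\to\mathbb R$. Its prediction using $S\subseteq[n]$ is $g(\mathrm{sMoE}_S(X))$, where
$$\mathrm{sMoE}_S(X)=\sum_{j\in S}C_j\,f_j(X^TD_j)^T .$$

The choice $S=[n]$ gives the usual layer. Other choices zero out experts as in [1]. All functions are assumed Borel measurable.

An expert has *width* $w$ if $f_j(x)$ depends only on $A_j^Tx$ for some $A_j\in\mathbb R^{d\times w}$. This covers every network whose first layer has $w$ units, and every function has width $d$. A *ReLU expert* of width $w$ has a single hidden layer of $w$ ReLU units, and hence $2dw$ weights. For such experts, fixing the weight count means fixing $W=nw$.

**Definition 2.** A *selection rule* evaluates $k$ experts one at a time, and $S$ is the set it evaluates. Each choice may depend on $X\Phi$, on earlier expert outputs, and on independent randomness. The *top-$k$ rule* [1, Algorithm 1] selects the $k$ largest column sums of $C$, with ties broken by index.

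### 2.2 Our Investigation

Our target is $t(X)=\|X\|_F$, the Euclidean norm of all entries. A prediction $\hat t$ is *$\varepsilon$-accurate* if
$$|\hat t-t(X)|\le\max\{1,\varepsilon\,t(X)\}.$$
Theorem 1 of [1] rules out $1/20$-accuracy at every $X$ when $n=1$, $m\ge2$, and the expert and head are Lipschitz. The accompanying experiment with multiple experts measures error under an input distribution. We adopt the distributional criterion, and allow the model to depend on the distribution, as a trained model does.

> *Q1: How does the best achievable error depend on the number and width of the experts?*

For specialization, [1] asks whether some small subset of experts predicts the label, and offers the top-$k$ rule as an efficient way to approximate that subset.

> *Q2: Can another selection rule do better, and can any rule approach the best subset?*

Section 3 answers Q1 and Section 4 answers Q2.

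## 3 Representation Power of Multiple Experts

Throughout, $2\le k\le n$, $w\ge1$, $\delta\in(0,1)$, and
$$K=n+k\min\{n,w\}.$$
The symbol $c_\delta$ denotes a positive constant depending only on $\delta$. Constants hidden by asymptotic notation also depend only on $\delta$.

**Theorem 1.** *Let $m\ge2k$ and $d\ge2n$, and set $\varepsilon=\delta^2/(128\sqrt K)$. There is a centered Gaussian distribution on $\mathbb R^{m\times d}$ on which every model with $n$ experts of width $w$, under every selection rule, is $\varepsilon$-accurate with probability at most $\delta$.*

**Theorem 2.** *Assume $d\ge n$ or $k=n$. For every distribution on $\mathbb R^{m\times d}$, there is a model with $n$ ReLU experts of width $w$ and a Lipschitz head that, under the top-$k$ rule, is $(c_\delta/\sqrt K)$-accurate with probability at least $1-\delta$.*

The proofs are in Appendices A and B. When we speak of the optimal error below, we assume $m\ge2k$ and $d\ge2n$, so that both theorems apply.

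**Fixed Parameter Count.** For $k=n$ and $W=nw$, the optimal error is
$$\Theta\left(\frac1n+\frac1{\sqrt W}\right).$$
Dividing the budget reduces the error in proportion to $1/n$ until $n$ reaches $\sqrt W$. Further division, down to one hidden unit per expert, changes it by at most a constant factor. Likewise, $n$ experts of width $n$ are within a constant factor of $n$ experts of unlimited size.

**Limits of the Single-Expert Obstruction.** By Theorem 2, an absolute constant number of experts meets the tolerance $1/20$ of [1] on 99% of any distribution, for all $m$ and $d$. A distributional version of the obstruction therefore cannot extend beyond constantly many experts at that tolerance. Theorem 1 shows that it extends to $n$ experts at tolerance of order $1/n$, with no Lipschitz assumption.

**Source of the Rate.** The router sees $n$ linear features of every token. Each evaluated expert sees $w$ linear features of one average of tokens. A suitably shaped Gaussian block with $O(K)$ entries keeps a constant fraction of its degrees of freedom hidden from both. The hidden part makes the norm uncertain by a relative amount of order at least $K^{-1/2}$.

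**Narrow Experts.** For a small router column $\psi$, the vector $X^T\exp(X\psi)$ has first-order term $X^TX\psi$. Wide experts can thus supply matrix-vector products for estimating $t(X)^2=\operatorname{tr}(X^TX)$. Narrow experts supply only $w$ linear functionals of each product. If they all use the same functionals, they collect redundant information on a rank-one input. If they use different ones, their answers cannot simply be combined linearly to separate large singular directions from small ones. Appendix B.2 resolves this by estimating and subtracting the large contributions in stages, without losing a logarithmic factor.

## 4 Specialization of Experts

### 4.1 Can the Top-$k$ Rule Be Improved?

Theorem 1 covers rules that inspect every logit and adapt to each expert output. Theorem 2 matches it using only column sums. For this target, the top-$k$ rule is therefore minimax optimal up to a constant factor, when the model is chosen for the rule.

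The theorems also give the cost of pruning. Evaluating $k$ experts instead of $n$ multiplies the optimal error by
$$\Theta\left(\sqrt{\min\{n/k,\;w\}}\right).$$
For experts of constant width, pruning costs only a constant factor.

Experts that are never evaluated still help. When $w\ge n$, selecting $k$ of $n$ experts gives error $\Theta(1/\sqrt{nk})$, whereas a layer with only $k$ experts gives $\Theta(1/k)$. In our construction, the unused router columns contribute through the denominator of the combine softmax.

### 4.2 What Does the Best Subset Measure?

The exhaustive search in [1] succeeds whenever some $k$-subset predicts correctly. It uses the label, so it is not a selection rule in our sense.

**Theorem 3.**

*(a) Let $d\ge2$. For every distribution on $\mathbb R^{m\times d}$, there is a model with $n$ constant experts and a Lipschitz head such that, with probability at least $1-\delta$, some $k$-subset is $\varepsilon$-accurate for $\varepsilon=c_\delta/\binom{n-1}{k-1}$.*

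*(b) Let $m\ge2k$ and $d\ge2n$, and set $\varepsilon=\delta^2/\big(256\,n\binom nk\big)$. There is a distribution on which, for every model with $n$ experts, an $\varepsilon$-accurate $k$-subset exists with probability at most $\delta$.*

The proof is in Appendix C. For $k=n/4$, the fraction used in the exhaustive search of [1], part (a) gives error $e^{-\Omega(n)}$. This holds even on the distribution of Theorem 1 where every model using all $n$ experts has error $\Omega(1/n)$.

The extra accuracy comes from the choice of subset, which encodes the label. So the existence of accurate subsets does not by itself show that experts have specialized, or that such subsets can be found without the label.

## 5 Related Work

**Mixture of Experts.** The closest work is [1], from which we take the target, the form of the tolerance, and both ways of selecting experts. Its lower bound concerns one expert, and its evidence for multiple experts is empirical. For MoEs that route each token separately, expressivity has been studied through granularity [4], structured targets [5], and counts of linear regions [6]. Those architectures do not average tokens before applying an expert. To our knowledge, Theorems 1 and 2 are the first matching bounds for Soft MoE in terms of the number of experts, their width, and the number evaluated.

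**Trace Estimation.** Hutchinson's estimator [7] has relative error $O(p^{-1/2})$ with $p$ probes. Hutch++ [8] improves this to $O(1/p)$ for positive semidefinite matrices by first removing a low-rank part. Non-adaptive versions appear in [8, 9, 10], and Hutch# [11] gives optimal non-adaptive Frobenius norm estimation. Our split into a low-rank part and a remainder follows Hutch++ and Nyström++ [10]. These methods have access to entire product vectors, which narrow experts cannot provide.

**Proof Techniques.** The Gaussian conditioning in Appendix A is a standard device in query lower bounds; see [9, 12]. Estimating prescribed entries from a sketch is the set query problem [13]. Reducing a residual with fresh batches of measurements is the idea of the golfing scheme [14]. Appendix B.2 combines these ideas with a weighting of the probes that works for every spectrum at once.

## 6 Discussion

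**Limitations.** Our results concern one target and do not address training. The construction uses small logits and a head whose size and Lipschitz constant we do not bound. It does not cover the fixed summation head in the experiment of [1], and it gives accuracy with high probability, not at every input. We do not treat residual connections, normalized logits, or $k=1$. We make no claim of tightness when $m<2k$ or $d<2n$.

**Conclusion.** For the norm of sufficiently many high-dimensional tokens, the single quantity $n+k\min\{n,w\}$ determines the optimal error of Soft MoE. Many small experts do outperform a few large ones at equal parameter count. With all experts active, the advantage saturates when the number of experts reaches their width.

## Appendix A: Proof of Theorem 1

Set $v=\min\{n,w\}$, $a=\lceil2kv/n\rceil$ and $\nu=an-kv$. Then $a\le2k\le m$ and $2kv\le an\le2kv+n$. Hence
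$$2\le\nu\le K,\qquad an\le2\nu .$$
Let $Y\in\mathbb R^{a\times2n}$ have independent standard Gaussian entries. Let $X$ have $\sigma Y$ as its upper left block and zeros elsewhere. Put $B=4\sqrt{\nu/\delta}$ and define
$$\mathcal G=\{\varepsilon\sigma\|Y\|_F\ge1\ \text{ and }\ \|Y\|_F\le B\}.$$
Since $\mathbb E\|Y\|_F^2\le4\nu$, the second condition fails with probability at most $\delta/4$. Choose $\sigma$ so large that the same holds for the first. Neither $\sigma$ nor $\mathcal G$ depends on the model.

**What the model observes.** Fix a model and a selection rule. Choose an orthogonal matrix $[V_1,V_2]$, with blocks of size $2n\times n$, such that the range of $V_1$ contains every router column truncated to its first $2n$ coordinates. Then $Y_1=YV_1$ and $Y_2=YV_2$ are independent standard Gaussian matrices. The logits, and therefore $C$ and $D$, depend only on $Y_1$.

Let $A_j'$ be the first $2n$ rows of $A_j$, and let $D_j'$ be the first $a$ entries of $D_j$. The output of expert $j$ is a function of
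$$A_j^TX^TD_j=\sigma A_j'^T\left(V_1Y_1^T+V_2Y_2^T\right)D_j'.$$
Given $Y_1$, this is affine in $Y_2$. Its linear part has rank at most $\operatorname{rank}(A_j'^TV_2)\le v$.

Thus the prediction $\hat t$ is determined by $Y_1$, the rule's randomness, and at most $kv$ adaptively chosen linear functionals of $Y_2$. Orthonormalize these functionals in order, and add more until there are exactly $kv$. Let $\mathcal F$ be the $\sigma$-field generated by all this information.

Each functional is determined before its value is revealed. By induction and rotational invariance, the component of $Y_2$ orthogonal to the revealed functionals is conditionally standard Gaussian on that orthogonal complement. Therefore
$$\|Y\|_F^2=U+V,$$
where $U$ and $\hat t$ are $\mathcal F$-measurable, and $V\sim\chi^2_\nu$ is independent of $\mathcal F$.

**Anti-concentration.** On $\mathcal G$, accuracy implies $|\hat t/\sigma-\|Y\|_F|\le\varepsilon B$. So $\|Y\|_F$ lies in an $\mathcal F$-measurable subinterval of $[0,B]$ of length at most $2\varepsilon B$. Consequently $V$ lies in an $\mathcal F$-measurable interval of length at most $4\varepsilon B^2=64\varepsilon\nu/\delta$.

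The density of $\chi^2_\nu$ is at most $1/\sqrt\nu$. Indeed, its maximum is $1/2$ for $\nu=2$, and at most $1/(2\sqrt{\pi(\nu-2)})$ for $\nu\ge3$ by Stirling's inequality. Hence
$$\Pr(\mathcal G\text{ holds and }\hat t\text{ is }\varepsilon\text{-accurate})\le\frac{64\,\varepsilon\sqrt K}{\delta}.\tag{1}$$
This argument is valid for every $\varepsilon>0$. For the value in the theorem, the right side is $\delta/2$. Adding $\Pr(\mathcal G^c)\le\delta/2$ proves the claim. ∎

## Appendix B: Proof of Theorem 2

We first describe the computation that the layer will perform.

**Definition 3.** A *$(Q,w,p)$-sketch* draws, independently of $X$, a matrix $G\in\mathbb R^{d\times p}$ and $Q$ queries $(\psi,A)\in\mathbb R^d\times\mathbb R^{d\times w}$. For each query it receives the vector $X\psi$ and the *answer* $A^TX^TX\psi$. It returns
$$\widehat T=\|XG\|_F^2/p+F .$$
Here $F$ is a measurable function of the sketch's random choices and the received data, and is continuous in the answers when the rest is fixed. The sketch has *error* $\varepsilon$ if, for every fixed $X$,
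$$\Pr\left(\big|\widehat T-\|X\|_F^2\big|\le\varepsilon\|X\|_F^2\right)\ge1-\delta/2 .$$

### B.1 Running a Sketch Under the Top-$k$ Rule

**Lemma 1.** *Suppose a $(Q,w,p)$-sketch with error $\varepsilon>0$ exists for every input size. Let $q=2Q+2$, and assume $q\le k$ and $6q+2p\le n\le d$. Then for every input distribution, some model with $n$ ReLU experts of width $w$ and a Lipschitz head is $4\varepsilon$-accurate under the top-$k$ rule with probability at least $1-\delta$.*

*Proof.* Write $X=[X^\circ,X']$, where $X^\circ$ consists of the first $2q$ columns. Draw a sketch for $X'$, and pad its vectors and matrices with zeros in the first $2q$ coordinates.

**The model.** Draw a standard Gaussian $\phi\in\mathbb R^d$ and uniform $\theta_+,\theta_-\in(0,1)$, all independently. For small parameters $\eta,\zeta>0$, put $\gamma_+=\eta\theta_+$ and $\gamma_-=-\eta\theta_-$.

Form a list of $q$ pairs. It contains $(0,0)$, $(\phi,0)$, and both $(\psi,A)$ and $(0,A)$ for each query $(\psi,A)$. For each sign, create a *team* of $q$ experts, one for each pair. Number these experts $1,\dots,2q$. If expert $j$ has sign $\pm$ and pair $(\psi_j,A_j)$, give it
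$$\text{router column }\ \gamma_\pm\phi+\zeta\psi_j,\qquad f_j(x)=e_j+A_jA_j^Tx .$$
All other experts output zero. Their router columns are $\pm\zeta Ge_b$ for $b\le p$, then $\pm\zeta\sqrt p\,e_b$ for $b\le2q$, and zero for any that remain. Write $R_i=\sum_jE_{ij}$.

**A whole team is selected.** Fix $X\ne0$. Almost surely $z=X\phi\ne0$. At $\zeta=0$ we have $R_i=qe^{\gamma_+z_i}+qe^{\gamma_-z_i}+n-2q$. Holding these values fixed, define
$$\Psi(\gamma)=\sum_i e^{\gamma z_i}/R_i .$$
The column sums of $C$ are $\Psi(\gamma_+)$ and $\Psi(\gamma_-)$ on the two teams, and $\Psi(0)$ elsewhere. Strict convexity gives $\max\{\Psi(\gamma_+),\Psi(\gamma_-)\}>\Psi(0)$.

The difference $\Psi(\gamma_+)-\Psi(\gamma_-)$, including the dependence through $R_i$, is real analytic in $(\gamma_+,\gamma_-)\in\mathbb R^2$. At $\gamma_-=0$ it equals
$$\sum_i\frac{e^{\gamma_+z_i}-1}{n+q(e^{\gamma_+z_i}-1)}=\frac{\gamma_+}{n}\sum_iz_i+\frac{\gamma_+^2}{n}\left(\frac12-\frac qn\right)\|z\|^2+O(\gamma_+^3).$$
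Since $q<n/2$, it is not identically zero, so its zero set has measure zero. Almost surely, then, one team has the $q$ strictly largest column sums for all sufficiently small $\zeta$. Since $q\le k$, that team is contained in $S$.

**Decoding the logits.** Suppose $S$ contains a whole team, with parameter $\gamma\in\{\gamma_+,\gamma_-\}$. If it contains both, use the positive one. For $j\le2q$, column $j$ of the layer output is the positive vector $C_j$ if $j\in S$, and zero otherwise. The head therefore knows $S_0=S\cap[2q]$ and these vectors.

Divide each team member's $C_j$ entrywise by that of the member with pair $(0,0)$. The result is $\exp(\zeta X\psi_j)$. This recovers every $X\psi_j$ exactly, including $z$. The head then knows $E_j$ for all $j\le2q$, and knows $R_i=E_{ij}/C_{ij}$ from any team member. It can compute the left side of
$$\frac1{p\zeta^2}\sum_i\Big(R_i-\sum_{j\le2q}E_{ij}-(n-2q)\Big)\ \xrightarrow{\ \zeta\to0\ }\ \frac{\|XG\|_F^2}p+\|X^\circ\|_F^2 .\tag{2}$$
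The limit follows from $e^x+e^{-x}-2=x^2+O(x^4)$.

**Decoding the answers.** Zero out the first $2q$ columns of the output and multiply row $i$ by $R_i$. The result is
$$\sum_{j\in S_0}\frac{E_jE_j^TXA_jA_j^T}{\|E_j\|_1}=\mathcal L^*\mathcal L(X),\qquad \mathcal L(M):=\left(\frac{E_j^TMA_j}{\|E_j\|_1^{1/2}}\right)_{j\in S_0}.$$
The head knows the linear map $\mathcal L$. Since $\mathcal L^*\mathcal L$ and $\mathcal L$ have the same kernel, it can recover $\mathcal L(X)$, with no assumption on the rank of $C$. For each query it can therefore compute
$$\frac1\zeta A^TX^T\left(e^{\gamma z+\zeta X\psi}-e^{\gamma z}\right).\tag{3}$$
As $\zeta\to0$, this tends to $A^TX^T\operatorname{diag}(e^{\gamma z})X\psi$. As $\eta\to0$, that limit tends to the answer $A^TX^TX\psi$, for either team.

**The head.** Let $\widetilde T$ be the left side of (2) plus $F$, evaluated with (3) in place of the answers. The head returns $\sqrt{\max\{\widetilde T,0\}}$. If no whole team is selected, or the decoded $z$ is zero, it returns zero instead. It is therefore exact at $X=0$.

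For $X\ne0$, the iterated limit of $\widetilde T$ is $\|X^\circ\|_F^2+\widehat T$. Choose $\eta$ small and then $\zeta$ small. Outside an event of probability $0.6\delta$ over the input and the random choices, either $X=0$, or decoding succeeds and $|\widetilde T-t(X)^2|\le2\varepsilon t(X)^2$. In both cases the prediction is within $2\varepsilon t(X)$ of $t(X)$. By averaging, fix the random choices so that the same probability bound holds over the input alone.

**ReLU experts and a Lipschitz head.** Whenever $\|A^Tx\|_\infty\le L$,
$$AA^Tx=A\,\mathrm{ReLU}(A^Tx+L\mathbf 1)-LA\mathbf 1 .$$
For large $L$, this substitution changes the layer output with probability at most $0.2\delta$.

Under any Borel probability measure on a Euclidean space, every measurable real function is a limit in probability of Lipschitz functions. Apply this to the law of the layer output. It gives a Lipschitz head within $1/2$ of the previous head, except with probability $0.2\delta$. Finally, $2\varepsilon t(X)+1/2\le\max\{1,4\varepsilon t(X)\}$. ∎

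### B.2 A Trace Estimator with Short Answers

**Lemma 2.** *There is an integer $r_0\ge1$, depending only on $\delta$, such that for all integers $r\ge r_0$ and $p\ge1$ and every input size, some $(124r,p,p)$-sketch has error $c_\delta/\sqrt{rp}$.*

We use the following standard facts. Here $G$ is a standard Gaussian matrix with $p$ columns, and $B,B',x,y$ are fixed.

- **(F1)** The variable $\|BG\|_F^2/p$ has mean $\|B\|_F^2$ and variance at most $2\|B\|_{\rm op}^2\|B\|_F^2/p$.
- **(F2)** The variable $x^TGG^Ty/p$ has mean $x^Ty$ and variance at most $2\|x\|^2\|y\|^2/p$.
- **(F3)** For standard Gaussian $h\in\mathbb R^r$, we have $\mathbb E\|B^Th\|^2\|B'^Th\|^2\le3\|B\|_F^2\|B'\|_F^2$. For a uniform unit vector, the bound is divided by $r(r+2)$.
- **(F4)** We have $\mathbb E\|BG\|_{\rm op}\le\|B\|_F+\sqrt p\,\|B\|_{\rm op}$ [15, Proposition 10.1].
- **(F5)** For $r'\le r$ and $u>0$, an $r\times r'$ standard Gaussian matrix has least singular value at least $\sqrt r-\sqrt{r'}-u$, with probability at least $1-e^{-u^2/2}$ [16, Theorem II.13].

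*Proof.* Our estimator is homogeneous of degree two and returns zero at $X=0$, so we assume $\|X\|_F=1$. Each newly drawn random object is independent of all earlier ones. We discard seven exceptional events. Each has probability at most $\delta/14$ once $r_0$ and the constants in $\lesssim$ are large enough.

**Step 1: A coarse spectrum.** Draw standard Gaussian $\Omega\in\mathbb R^{d\times r}$ and $G\in\mathbb R^{d\times p}$. Make the $r$ queries $(\Omega e_j,G)$. They reveal $Z=X\Omega$ and $Z^TXG$. If $Z=0$, set $F=0$.

Put $\tau=\|Z\|_F^2/r$. By (F1), we may assume $1/2\le\tau\le2$. We claim that we may also assume
$$\|X^Tu\|^2\lesssim\frac{\|Z^Tu\|^2+\|u\|^2}{r}\qquad\text{for all }u\in\mathbb R^m.\tag{4}$$
Write $X=X_1+X_2$, where $X_1$ keeps the top $\lfloor r/4\rfloor$ singular values. Then $\|X_2\|_{\rm op}\le2/\sqrt r$. By (F4) and Markov's inequality, we may assume $\|X_2\Omega\|_{\rm op}\lesssim1$. By (F5), we may assume $\|\Omega^Tx\|\ge\sqrt r\|x\|/4$ on the row space of $X_1$. Hence
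$$\|X_1^Tu\|\le\frac4{\sqrt r}\left(\|Z^Tu\|+\|X_2\Omega\|_{\rm op}\|u\|\right).$$
Adding $\|X_2^Tu\|\le2\|u\|/\sqrt r$ proves (4). From now on, condition on such an $\Omega$.

Take a singular value decomposition $Z=\sum_{i=1}^r\sqrt{\kappa_i}\,u_iy_i^T$, chosen measurably. The $y_i$ form an orthonormal basis of $\mathbb R^r$, and we set $u_i=0$ when $\kappa_i=0$. Give index $i$ the *level*
$$\ell_i=\begin{cases}\lfloor\log_2(\kappa_i/\tau)\rfloor&\text{if }\kappa_i\ge\tau,\\-1&\text{otherwise.}\end{cases}$$
Since $\sum_i\kappa_i=r\tau$, all levels are at most $J=\lfloor\log_2r\rfloor$, and
$$\kappa_i\lesssim2^{\ell_i},\qquad\sum_{i:\ell_i\ge0}2^{\ell_i}\le r,\qquad\sum_i2^{\ell_i}\le2r.\tag{5}$$
For $\ell\ge0$, let $\Pi_\ell$ project onto the span of the $u_i$ of level $\ell$. Let $\Pi=\sum_{\ell=0}^J\Pi_\ell$. By (4),
$$\|(I-\Pi)X\|_{\rm op}^2\lesssim\frac1r,\qquad\|\Pi_\ell X\|_{\rm op}^2\lesssim\frac{2^\ell}r,\qquad\|X^Tu_i\|^2\lesssim\frac{2^{\ell_i}}r.\tag{6}$$

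**Step 2: An ideal estimator.** For $0\le\ell\le J$, draw a standard Gaussian $G_\ell\in\mathbb R^{d\times2^\ell p}$. Define
$$T_1=\frac{\|(I-\Pi)XG\|_F^2}p,\qquad T_2=\sum_{\ell=0}^J\frac{\|\Pi_\ell XG_\ell\|_F^2}{2^\ell p}.$$
By (F1) and (6), their sum has mean $1$ and
$$\operatorname{Var}(T_1+T_2)\lesssim\frac1{rp}\Big(\|(I-\Pi)X\|_F^2+\sum_\ell\|\Pi_\ell X\|_F^2\Big)=\frac1{rp}.\tag{7}$$
We have $T_1=\|XG\|_F^2/p-\|\Pi XG\|_F^2/p$, and Step 1 determines $\Pi XG$. It remains to estimate $T_2$.

Let $\omega_1,\dots,\omega_P$ be the columns of $[G_0,\dots,G_J]$, and let $\ell(b)$ be the index of the block containing $\omega_b$. Let $H$ have columns $2^{-\ell(b)}\omega_b$, and put $N=Z^TXH$. We take entries of all $r\times P$ matrices with respect to the row basis $(y_i)$. Thus, by (5) and (6),
$$N_{ib}=\sqrt{\kappa_i}\,2^{-\ell(b)}u_i^TX\omega_b,\qquad\mathbb EN_{ib}^2\lesssim\frac{4^{\ell_i-\ell(b)}}r.\tag{8}$$
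Set $\beta_{ib}=2^{\ell_i}/(p\kappa_i)$ if $\ell(b)=\ell_i$, and $\beta_{ib}=0$ otherwise. Then
$$T_2=\sum_{i,b}\beta_{ib}N_{ib}^2,\qquad0\le\beta_{ib}\le\frac2p,\qquad|\operatorname{supp}\beta|\le rp.\tag{9}$$
For $h\in\mathbb R^r$ and $\Xi\in\mathbb R^{P\times p}$, the query $(\Omega h,H\Xi)$ reveals $h^TN\Xi$. All remaining queries have this form. None depends on $X$, since the levels are used only in decoding.

**Step 3: Subtracting the large entries.** For $0\le s\le J+1$, let
$$\mathcal I_s=\{(i,b):\ell(b)\le\ell_i-s\}.$$
Let $\mathcal P_s$ zero out all entries outside $\mathcal I_s$. The set $\mathcal I_{J+1}$ is empty. By (5), $\mathcal I_s$ has at most $2^{-s}r$ entries in each column, and at most $2^{1-s}rp$ entries in total. By (8),
$$\mathbb E\|N-\mathcal P_sN\|_F^2\lesssim\frac1r\sum_i\sum_{\ell>\ell_i-s}2^\ell p\,4^{\ell_i-\ell}\le\frac{2^sp}r\sum_i2^{\ell_i}\lesssim2^sp.\tag{10}$$

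Start from $\widehat N_{J+1}=0$. For $s=J,\dots,0$, draw $a_s=\lceil60\cdot2^{-s}r\rceil$ fresh standard Gaussian pairs $(h_j,\Xi_j)$, and make the corresponding queries. Write $\Lambda_j=\Xi_j\Xi_j^T/p$ and $\Delta=N-\widehat N_{s+1}$. Define
$$\widehat N_s=\mathcal P_s\Big(\widehat N_{s+1}+\frac1{a_s}\sum_{j=1}^{a_s}h_jh_j^T\Delta\Lambda_j\Big).$$
This is computable because $h_j^T\Delta\Xi_j$ is an answer minus a known quantity. These stages use at most $120r+J+1\le121r$ queries.

Given $\Delta$, the summands are independent with mean $\Delta$. By (F3) and then (F2), entry $(i,b)$ of a summand has second moment at most
$$3\,\mathbb E\|\Delta\Lambda_je_b\|^2\le3\|\Delta e_b\|^2+\frac6p\|\Delta\|_F^2 .$$
Summing over $\mathcal I_s$ gives at most $15\cdot2^{-s}r\|\Delta\|_F^2\le a_s\|\Delta\|_F^2/4$. Outside $\mathcal I_s$, the error of $\widehat N_s$ is $N$ itself. Therefore
$$\mathbb E\|N-\widehat N_s\|_F^2\le\mathbb E\|N-\mathcal P_sN\|_F^2+\tfrac14\,\mathbb E\|N-\widehat N_{s+1}\|_F^2 .$$
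Iterate this inequality and apply (10), including at $s=J+1$. We obtain
$$\mathbb E\|N-\widehat N_0\|_F^2\lesssim\sum_{s=0}^{J+1}4^{-s}2^sp\lesssim p.\tag{11}$$

**Step 4: Estimating $T_2$.** Now let $\Delta=N-\widehat N_0$. By (11), $\mathbb ET_2\le1$ and Markov's inequality, we may assume $\|\Delta\|_F^2\lesssim p$ and $T_2\lesssim1$. Condition on everything drawn so far.

Draw a uniformly random orthonormal basis $h_1,\dots,h_r$ and fresh standard Gaussian matrices $\Xi_1,\dots,\Xi_r$. With $r$ queries, form
$$N'=\widehat N_0+\sum_{j=1}^rh_jh_j^T\Delta\Lambda_j,\qquad\Lambda_j=\Xi_j\Xi_j^T/p .$$
Since $\sum_jh_jh_j^T=I$, the error is $N'-N=\sum_jh_jh_j^T\Delta(\Lambda_j-I)$. Given the basis, its summands are independent and centered. For any fixed matrix $M$, facts (F2) and (F3) give
$$\mathbb E\langle M,N'-N\rangle^2\le\frac2p\sum_j\mathbb E\|\Delta^Th_j\|^2\|M^Th_j\|^2\le\lambda\|M\|_F^2,\tag{12}$$
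where $\lambda=6\|\Delta\|_F^2/(rp)\lesssim1/r$.

Use $r$ more queries to form an independent copy $N''$, and set $T_3=\sum_{i,b}\beta_{ib}N'_{ib}N''_{ib}$. The difference $T_3-T_2$ has one term linear in each of the two errors, and one term bilinear in them. These three terms are uncorrelated. Apply (12) once to each linear term and twice to the bilinear term. With (9), this gives
$$\mathbb E(T_3-T_2)^2\le2\lambda\sum_{i,b}\beta_{ib}^2N_{ib}^2+\lambda^2\sum_{i,b}\beta_{ib}^2\lesssim\frac{T_2}{rp}+\frac1{r^2}\cdot\frac rp\lesssim\frac1{rp}.\tag{13}$$

Return $\widehat T=T_1+T_3$. Chebyshev's inequality, applied to (7) and (13), gives $|\widehat T-1|\lesssim1/\sqrt{rp}$ outside the exceptional events. We used at most $r+121r+2r=124r$ queries. For fixed $Z$ and fixed random choices, $\widehat T-\|XG\|_F^2/p$ is a polynomial in the answers, so Definition 3 is satisfied. ∎

### B.3 Choice of Parameters

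First suppose $d<n$, so that $k=n$. For $j\le d$, let router column $j$ and the constant output of expert $j$ both be $e_j$. Set all other columns and experts to zero. Row $i$ of the output is $(C_{i1},\dots,C_{id})$. It determines $C_{in}=(1-\sum_{j\le d}C_{ij})/(n-d)$, and hence $X_{ij}=\log(C_{ij}/C_{in})$. A measurable head computes $t(X)$ exactly, and we approximate it by a Lipschitz head as in Lemma 1.

Now suppose $d\ge n$. If $n<24$, then $K$ is bounded and the zero head, which is $1$-accurate, suffices. Otherwise set
$$v=\min\{n,w\},\qquad p=\lfloor n/4\rfloor,\qquad r=\left\lfloor\frac{kv}{10^4n}\right\rfloor .$$

If $r<r_0$, then $K\lesssim n$. Take $Q=0$ and $\widehat T=\|XG\|_F^2/p$ with Gaussian $G$. By (F1), this sketch has error $O(p^{-1/2})=O(K^{-1/2})$. Lemma 1 applies because $q=2\le k$ and $12+2p\le n$.

If $r\ge r_0$, then $k\ge10^4$ and $K\le2kv$. Take the sketch of Lemma 2. Split each query into $\lceil p/w\rceil\le2n/v$ queries of width $w$, padding with zero columns as needed. This gives $Q\le248rn/v\le0.0248k$, so $q=2Q+2\le k/12$ and $6q+2p\le n$. Also $rp\ge kv/10^5$, so the error is $O(K^{-1/2})$. Lemma 1 gives the required model. ∎

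## Appendix C: Proof of Theorem 3

**Part (a).** Let the first router column be a standard Gaussian vector $\phi$, and let all others be zero. Use the constant experts $f_1=e_1$ and $f_j=2^je_2$ for $j\ge2$. Put $z=X\phi$. For $S=\{1\}\cup S'$ with $S'\subseteq\{2,\dots,n\}$, the first two entries of output row $i$ are
$$\frac{e^{z_i}}{e^{z_i}+n-1}\qquad\text{and}\qquad\frac{\sum_{j\in S'}2^j}{e^{z_i}+n-1}.$$
The first determines $z_i$, and the second then determines $S'$.

Fix $X\ne0$ with singular values $\sigma_i$. Markov's inequality gives $\Pr(\|z\|>B\,t(X))\le B^{-2}$. For $u>0$,
$$\mathbb Ee^{-u\|z\|^2}=\prod_i(1+2u\sigma_i^2)^{-1/2}\le\left(1+2u\,t(X)^2\right)^{-1/2}.$$
Taking $u=B^2/(2t(X)^2)$ gives $\Pr(\|z\|<t(X)/B)\le\sqrt e/B$. So for $B=6/\delta$, the ratio $t(X)/\|z\|$ lies in $[1/B,B]$ with probability at least $1-\delta/2$.

Let $M=\binom{n-1}{k-1}$, and number the sets $S'$ of size $k-1$ by $a=1,\dots,M$. On decoding the $a$th set, the head returns $aB\|z\|/M$. On the event above, some $a$ gives error at most
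$$B\|z\|/M\le B^2t(X)/M .$$
At $X=0$ the prediction is exact.

Fix $\phi$ by averaging over the input distribution. Then approximate the head by a Lipschitz function as in Lemma 1, using the law of the layer output under the best $a$. With probability at least $1-\delta$, that subset is $(2B^2/M)$-accurate.

**Part (b).** Use the distribution of Appendix A with $w=d$ and the present value of $\varepsilon$. This width covers all experts, and $\sqrt K\le2n$. Each fixed $k$-subset is a selection rule, so (1) applies to it, with the same event $\mathcal G$. By a union bound, an accurate subset exists with probability at most
$$\Pr(\mathcal G^c)+\binom nk\frac{128\,\varepsilon n}{\delta}\le\frac\delta2+\frac\delta2=\delta .\qquad∎$$
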